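# Worst-case mean waiting time in a $GI/MSP/1/\infty$ queue with known second-order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single-server queue with renewal arrivals, an $m$-phase Markovian service process ($MSP$) and, optionally, single exponential vacations. We ask how large the mean waiting time can be once the variance and all autocorrelations of the service times are known. Let $\rho$ be the traffic intensity, $\Lambda=\log(e/(1-\rho))$ and $\Phi=\min\{m,\sqrt m\,\Lambda\}$. Without vacations, Kingman's bound holds for every $MSP$, up to an absolute constant, when the service variance is replaced by $\Phi$ times the largest variance per customer of a sum of consecutive service times. For $\rho$ bounded away from zero, the factor $\Phi$ has the right order. In the same range, for Poisson arrivals and uncorrelated exponential service times, the worst ratio of the mean wait to its $M/M/1$ value has order
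$$1+\Phi\exp\{-\Theta((\log\Lambda)^2/m)\}.$$
The lower bound holds even if every three service times are independent. The ratio thus has order $\sqrt m$ at a fixed load and rises to order $m$ in heavy traffic. It becomes bounded only when $\log\log(1/(1-\rho))$ reaches order $\sqrt{m\log m}$. Single exponential vacations add at most their mean length to the mean wait.

## 1 Introduction

The Markovian service process describes correlated service times by means of a finite Markov chain. Gupta and Banik [11] analyzed the $GI/MSP/1$ queue through an embedded chain, and Chaudhry et al. [5] solved it using the roots of a characteristic equation. Banik, Chaudhry and Avram [3] added single exponential vacations and proposed heavy- and light-traffic approximations, without error bounds. Their examples summarize the service process by its rate and its lag-1 correlation. Exact methods need the full matrices of the process, whereas measurements usually supply a marginal distribution and some correlations. It is therefore important to know what such information guarantees.

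For independent service times the mean wait is controlled at every load by Kingman's bound [15]. For a fixed Markov-modulated queue, the asymptotic variance determines the heavy-traffic limit, see Falin and Falin [7]. Grosof et al. [10] give bounds at all loads, but these involve the solution of Poisson's equation, which second-order statistics do not determine. Fendick and Whitt [8] and Whitt and You [19] approximate the mean workload by means of the index of dispersion. On the other hand, Hajek and He [12], Andersen and Nielsen [2] and Andersen et al. [1] exhibit inputs with equal second-order descriptors and different queueing behaviour. Casale et al. [4] accordingly fit third-order descriptors as well. We are not aware of an earlier determination of the largest possible discrepancy for a given number of phases.

In this paper we find its order as a function of both $m$ and $\rho$. Theorem 4.1 bounds the mean wait for an arbitrary $MSP$ in terms of second-order statistics, with the loss factor $\Phi$. Theorem 4.3 improves the bound in very heavy traffic for uncorrelated exponential service times. Theorem 5.5 gives matching lower bounds for $\rho$ bounded away from zero, up to the constant in the exponent. In its second part, the service times have exactly the same one-, two- and three-dimensional distributions as those of the $M/M/1$ queue. Section 6 treats vacations, and Section 7 tabulates the resulting regimes.

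Several ingredients are classical. We use Gordin's martingale decomposition [9], the Rademacher–Menshov inequality [14], and a perturbation bound of the kind proved by O'Cinneide [18]. The closest precedent for the lower bound is Narayanan's pairwise independent random walk with a large maximum [17]. As there, and as in Menshov's example, we use an odd profile resembling $1/t$ and cancel its correlations with auxiliary patterns. The additional task here is to do this exactly, in a stationary process with few states, at many scales simultaneously.

## 2 Description of the model

Customers are served in order of arrival, and the buffer is infinite.

**Arrivals.** The inter-arrival times $A_n$ are i.i.d. with mean $a$ and finite variance $\sigma_A^2$. They are independent of services and vacations.

**Services.** The $MSP$ has $m\times m$ matrices $(\mathbf L_0,\mathbf L_1)$, with $\mathbf L_0+\mathbf L_1$ irreducible. As in [3], the phase moves only while a customer is being served. Let $S_n$ be the $n$th service time and $J_n$ the phase in which it begins. Given the past and $J_n=i$, the pair $(S_n,J_{n+1})$ has density $[e^{\mathbf L_0x}\mathbf L_1]_{ij}$ at $(x,j)$. The chain $(J_n)$ has a single recurrent class. We restrict it to this class and use the stationary version indexed by $n\in\mathbb Z$. Put
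$$b=ES_0,\qquad \rho=b/a<1,\qquad \delta=a-b,$$
$$\sigma^2=\lim_{n\to\infty}\frac{\operatorname{Var}(S_1+\dots+S_n)}{n},\qquad \sigma_*^2=\sup_{n\ge1}\frac{\operatorname{Var}(S_1+\dots+S_n)}{n}.$$
Thus $\sigma_*^2/b^2$ is the supremum of the index of dispersion for intervals. If the autocorrelations are nonnegative, then $\sigma_*=\sigma$. If they vanish, then $\sigma_*^2=\operatorname{Var}S_0$.

**Vacations.** In the model with vacations, the server takes one exponential vacation of rate $\gamma$ whenever the system empties. The stationary waiting time in queue is denoted by $W_V$ in this model and by $W$ in the model without vacations. By Loynes' formula [16],
$$W=\sup_{n\ge0}\sum_{i=1}^n(S_{-i}-A_{-i}).\tag{1}$$

Throughout,
$$\Lambda=\log\frac{e}{1-\rho},\qquad \Phi=\min\{m,\sqrt m\,\Lambda\}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Sections 3 and 4.

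## 3 The martingale part of the service process and related quantities

Write $X_n=S_n-b$, and let $h$ solve Poisson's equation
$$h(J_0)-E[h(J_1)\mid J_0]=E[X_0\mid J_0].$$
Put $H_n=h(J_n)$ and $\Delta H_n=H_{n+1}-H_n$. The variables $\zeta_n=X_n+\Delta H_n$ are stationary martingale differences, and
$$\sum_{i=1}^nX_{-i}=\sum_{i=1}^n\zeta_{-i}+H_{-n}-H_0.\tag{2}$$
Since $h$ is bounded, $E\zeta_0^2=\sigma^2$. Hence $\|\Delta H_0\|_2\le2\sigma_*$. For a function $f$ of the phase, define
$$D(f)=\sup_{n\ge0}\{f(J_{-n})-f(J_0)-n\delta/2\}.$$

**Lemma 3.1.** $EW\le(\sigma_A^2+\sigma^2)/\delta+ED(h)$.

**Proof:** By (1) and (2), $W\le W'+D(h)$. Here $W'$ is the stationary wait for the increments $u_n-\delta/2$, where $u_n=\zeta_n-(A_n-a)$.

Kingman's argument applies to $W'$. Start Lindley's recursion at $W'_0=0$, and let $I_n=(W_n'+u_n-\delta/2)^-$. The laws of $W'_n$ increase stochastically to that of $W'$, so $EI_n\ge\delta/2$. As $u_n$ is a martingale difference,
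$$E(W_{n+1}')^2+EI_n^2=E(W_n')^2-\delta EW_n'+\sigma_A^2+\sigma^2+\delta^2/4 .$$
Therefore $\delta EW'_n\le\sigma_A^2+\sigma^2$. Let $n\to\infty$. ∎

The *gaps* of $f$ are the intervals between its consecutive values, and we identify them with their lengths $g_l$. There are at most $m-1$ gaps. The next lemma says that a fall of $f$ through large gaps is cheap to bound, and that a fall through small gaps is possible at only a few scales.

**Lemma 3.2.** Let $v=E(f(J_1)-f(J_0))^2$ and $K>0$. There is a set $\mathcal K$ of at most $4m/K$ integers, empty if $K\ge2m$, such that
$$ED(f)\le\frac{8Kv}{\delta}+\sum_{k\in\mathcal K}2^{k+1}\Pr\Big\{\max_{1\le n\le2^{k+2}/\delta}\big(f(J_{-n})-f(J_0)\big)\ge2^k\Big\}.$$

**Proof:** Let $\mathcal K$ consist of those $k$ for which the gaps not exceeding $2^k/K$ have total length at least $2^{k-1}$. This set is empty if $K\ge 2m$. In general,
$$\frac{|\mathcal K|}2\le\sum_lg_l\sum_{k:\,2^k\ge Kg_l}2^{-k}\le\frac{2m}K .$$

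Suppose that $D(f)>0$ and that the supremum is attained at $n$. Put $x=f(J_{-n})-f(J_0)$, and choose $k$ with $2^k\le x<2^{k+1}$. Then $D(f)\le x$ and $n<2x/\delta$. The case $k\in\mathcal K$ is covered by the sum in the statement.

If $k\notin\mathcal K$, at least half of $x$ is made up of gaps with $g_l>2^k/K$. Each of them has been crossed in the last $n$ steps, and $n<4Kg_l/\delta$. Hence
$$D(f)\le2\sum_lg_l\,\mathbf 1\{\text{gap }l\text{ was crossed in the last }\lfloor4Kg_l/\delta\rfloor\text{ steps}\}.$$
Let $N_l$ be the probability that a given step crosses gap $l$. The gaps crossed by a step add up to its length, so $\sum_lN_lg_l^2\le v$. The right-hand side therefore has mean at most $8Kv/\delta$. ∎

We also need to know that the present phase says little about the past of a martingale with bounded increments.

**Lemma 3.3.** Let $\theta_i=\theta(J_i,S_i,J_{i+1})$ satisfy $E[\theta_i\mid J_i]=0$ and $|\theta_i|\le u$. Let $N$ be an independent geometric variable on $\{0,1,\dots\}$. Then
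$$\Big|E\Big[\sum_{0\le i<N}\theta_i\,\Big|\,J_N\Big]\Big|\le2mu .$$

**Proof:** Write $\Pr\{N=k\}=(1-\lambda)\lambda^k$, and let $\boldsymbol\pi$ be the law of $J_0$. For small $x$, the matrix $\mathbf P_x$ with entries $E[(1+x\theta_0)\mathbf 1\{J_1=j\}\mid J_0=i]$ is stochastic. Put
$$\boldsymbol\pi_x=(1-\lambda)\boldsymbol\pi(\mathbf I-\lambda\mathbf P_x)^{-1}.$$
Expanding the inverse shows that the required conditional mean, given $J_N=j$, is the derivative of $\log\pi_x(j)$ at $x=0$.

Now $\boldsymbol\pi_x$ is the stationary vector of $\lambda\mathbf P_x+(1-\lambda)\mathbf e\boldsymbol\pi$, where $\mathbf e$ is a column of ones. The entries of this matrix have logarithmic derivatives at $0$ bounded by $u$. By the Markov chain tree theorem, $\pi_x(j)$ is a ratio of two polynomials in these entries, each with nonnegative coefficients and degree at most $m-1$. The bound follows. ∎

## 4 Upper bounds for the mean waiting time

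### 4.1 Arbitrary Markovian service

**Theorem 4.1.** For every $MSP$ with at most $m$ phases and every $\rho<1$,
$$EW\le\frac{\sigma_A^2+C\,\Phi\,\sigma_*^2}{\delta}.$$

**Proof:** We apply Lemma 3.2 to $h$, for which $v\le4\sigma_*^2$. Fix $k$ with $\nu=\lfloor2^{k+2}/\delta\rfloor\ge1$, and put $Y_n=X_{-1}+\dots+X_{-n}$. By (2), the event in Lemma 3.2 requires either
$$\max_{n\le\nu}\Big|\sum_{i=1}^n\zeta_{-i}\Big|\ge2^{k-1}\qquad\text{or}\qquad\max_{n\le\nu}Y_n\ge2^{k-1}.$$
Doob's inequality, for the martingale started at time $-\nu$, bounds the $L^2$ norm of the first maximum by $3\sigma\sqrt\nu$. The first event thus has probability at most $36\sigma^2\nu4^{-k}$.

For the second event, take the grid points $\min\{j\ell,\nu\}$, $j\ge1$, where $\ell=1+\lfloor2^{k-2}/b\rfloor$. There are at most $\lceil16b/\delta\rceil\le16/(1-\rho)$ of them. Service times are nonnegative, so $X_i\ge-b$. Thus $Y_n\ge2^{k-1}$ implies $Y_{n'}\ge2^{k-2}$ at the first grid point $n'\ge n$.

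Group the grid intervals dyadically, using at most $C\Lambda$ levels. Each $Y_{n'}$ is a sum of at most one block from each level. The variances of the blocks on one level add up to at most $\sigma_*^2\nu$. By the Cauchy–Schwarz inequality,
$$E\max_{n'}Y_{n'}^2\le C\Lambda^2\sigma_*^2\nu .$$
The second event therefore has probability at most $C\Lambda^2\sigma_*^2\nu4^{-k}$.

Each $k\in\mathcal K$ consequently contributes at most $C\Lambda^2\sigma_*^2/\delta$, and
$$ED(h)\le C\Big(K+\frac{m\Lambda^2}{K}\Big)\frac{\sigma_*^2}{\delta}.$$
The second term is absent if $K=2m$. Take the better of $K=\sqrt m\,\Lambda$ and $K=2m$, and use Lemma 3.1. ∎

### 4.2 Uncorrelated exponential service times

In this subsection the $S_n$ are uncorrelated and exponential with mean one, and $m\ge2$. Then $\sigma=\sigma_*=1$ and $EX_0^4=9$.

For $y>0$, let $h^y(j)$ be the sum of those gaps of $h$ that lie below $h(j)$ and are longer than $y$. Put
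$$H^y_n=h^y(J_n),\qquad v(y)=E(\Delta H_0^y)^2 .$$
In any step, all gaps that are crossed are crossed in the same direction. Hence $v$ is nonincreasing and $v\le4$. A nonzero increment of $H^y$ exceeds $y$ in absolute value, so
$$E|\Delta H^y_0|\le4/y,\qquad\|\Delta H_0^y\|_{4/3}\le3y^{-1/2}.\tag{3}$$

The following lemma shows that the absence of correlation forces $v$ to decay.

**Lemma 4.2.** Let $y\ge m^{8m}$ and $y'=y^{14}$. If $h$ has $k$ gaps with lengths in $(y,y']$, then
$$v(y')\le4k\,\big(v(y)-v(y')\big)+Cm^{-2}.$$

**Proof:** Put $R=m^8$. One of the $m$ intervals $(yR^j,yR^{j+1}]$, $0\le j<m$, contains no gap length. Call it $(t,tR]$. Then $t\ge y\ge R$, $tR\le y^2$ and $H^t=H^{tR}$.

The process $G=H-H^t$ has oscillation at most $(m-1)t$. Define
$$Z_i=X_i+\Delta G_i=\zeta_i-\Delta H^t_i,\qquad \mu_i=E[\Delta H_i^t\mid J_i]=-E[Z_i\mid J_i].$$
By (3) at level $tR$,
$$|EZ_0\Delta H_0^t|\le6(tR)^{-1/2}+4m/R .$$
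Expanding $E\zeta_0^2=1$ gives
$$EZ_0^2\le1-v(t)+Cm^{-2}.\tag{4}$$

Let $\tau\ge1$ be an independent geometric variable with mean $n=t^2R\le y^4$. Set
$$M=\sum_{0\le i<\tau}(Z_i+\mu_i),\qquad V=\sum_{0\le i<\tau}\mu_i .$$
The sum $M$ has martingale increments, so $EM^2\le nEZ_0^2$. Also,
$$M-V=\sum_{0\le i<\tau}X_i+G_\tau-G_0 .$$
Since the $X_i$ are uncorrelated, $\|M-V\|_2$ differs from $\sqrt n$ by at most $mt=m^{-3}\sqrt n$. It follows that $\|V\|_2\le C\sqrt n$ and, by (4),
$$v(t)\le\frac{EV^2-2EMV}{n}+Cm^{-2}.\tag{5}$$

*The cross term.* Split $M=M'+M''$. The increments of $M'$ are the variables $X_i\mathbf 1\{|X_i|\le t\}+\Delta G_i$, centred given $J_i$. They are bounded by $2mt$. The increments of $M''$ have variance at most $9/t^2$, so $|EM''V|\le Cn/t$.

Let $M'_j$ be the sum of the first $j$ increments of $M'$, and put $N=\tau-1$. The martingale property and the identity $\Pr\{\tau>j\}=n\Pr\{N=j\}$ give
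$$EM'V=\sum_{j\ge0}\Pr\{\tau>j\}\,E[\mu_jM_j']=nE[\mu_NM_N'].$$
By Lemma 3.3 and (3), its absolute value is at most $n\cdot4m^2t\cdot4/(tR)$. Hence $|EMV|\le Cnm^{-2}$.

*The square term.* Write $V=V'+V''$, corresponding to $H^t=F+H^{y'}$. The increments of $F$ and $H^{y'}$ never have opposite signs, so
$$e:=E(\Delta F_0)^2\le v(y)-v(y').$$
The process $F$ is a sum of at most $k$ indicators, each multiplied by a gap $g_l$. With $N_l$ as in Lemma 3.2, the Cauchy–Schwarz inequality yields
$$E(F_\tau-F_0)^2\le k\sum_lg_l^2\,nN_l\le kne .$$
Moreover, $F_\tau-F_0-V'$ is a martingale sum of variance at most $ne$. Thus $E(V')^2\le4kne$. This also holds for $k=0$, when $V'=0$.

By Hölder's inequality and (3),
$$|EVV''|\le E\tau^2\,\|\mu_0\|_4\,\|\Delta H_0^{y'}\|_{4/3}\le2n^2(2+mt)\,3y^{-7}\le12n/y .$$
Since $EV^2\le\frac12EV^2+\frac12E(V')^2+|EVV''|$, we obtain $EV^2\le4kne+24n/y$.

Substitute both estimates in (5), and use $v(y')\le v(t)$. ∎

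**Theorem 4.3.** If an $MSP$ with at most $m$ phases has uncorrelated exponential service times of mean one, then for every $\rho<1$,
$$(1-\rho)EW\le\sigma_A^2+C+C\,\Phi\exp\{-c(\log\Lambda)^2/m\}.$$

**Proof:** Theorem 4.1 suffices if $\log\Lambda<\sqrt m$ or if $m$ is below an absolute constant. Assume otherwise, so that $\Phi=m$.

Put $y_0=m^{8m}$, $y_{j+1}=y_j^{14}$ and $N=\min\{m,\lfloor(\log\Lambda)/6\rfloor\}$. Let $k_j$ count the gaps with lengths in $(y_j,y_{j+1}]$. Lemma 4.2 gives
$$v(y_{j+1})\le\Big(1-\frac1{1+4k_j}\Big)v(y_j)+Cm^{-2}.$$
Since $\sum_jk_j\le m$, we have
$$\sum_{j<N}\frac1{1+4k_j}\ge\frac{N^2}{N+4m}\ge\frac{N^2}{5m}.$$
Consequently,
$$m\,v(y_N)\le4me^{-N^2/(5m)}+C\le C+Cm\exp\{-c(\log\Lambda)^2/m\}.$$

Next, $D(h)\le my_N+D(h^{y_N})$. Lemma 3.2 with $K=2m$ bounds the mean of the last term by $16m\,v(y_N)/\delta$. Finally, as $\Lambda\ge e^{\sqrt m}$ and $m$ is large,
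$$\log(my_N)\le9m(\log m)\Lambda^{1/2}\le\Lambda-1 .$$
Thus $my_N\le1/(1-\rho)$. Lemma 3.1 and $\delta\ge1-\rho$ complete the proof. ∎

## 5 Service processes with large waiting times

Fix $\rho_0\in(0,1)$, and let $b=1$ and $\rho\ge\rho_0$. In this section constants may depend on $\rho_0$, but on nothing else.

We first construct short episodes, called cusps, which produce long waits but little variance. We then add further episodes which cancel all correlations.

### 5.1 Service processes built from blocks

Choose an odd integer $s$ such that $d=2^s$ satisfies $\log d\ge1+96/\rho_0$. Among $d$ independent unit exponentials, let $G_1$ be the law of the largest. Let $G_0$ be the equal mixture of the laws of the other order statistics. Their means differ by some $\beta\ge\log d-1\ge96/\rho_0$.

For $-1/(2d)\le\xi\le1/2$, put
$$F_\xi=(1/d+\xi)G_1+(1-1/d-\xi)G_0=F_0+\xi(G_1-G_0).$$
Then $F_0$ is the unit exponential law and $F_\xi$ has mean $1+\beta\xi$. Each $F_\xi$ is a Coxian law with $d$ stages, of rates $d,d-1,\dots,1$.

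Let $\eta$ take the values $-1/d$, $1/(2d)$ and $1$ with probabilities proportional to $4-d^{-2}$, $8(1-d^{-2})$ and $3d^{-3}$. Then $E\eta=E\eta^3=0$.

A *block* is a finite absorbing chain in discrete time which emits a number $f_t$, depending on its state, at each step before absorption. Its *covariance* is
$$c(n)=E\sum_tf_tf_{t+n},\qquad n\ge1 .$$
Suppose we are given blocks with outputs in $[-1/(2d),1/2]$, durations $\tau_i$ and covariances $c_i$. Suppose also that we are given rates $\nu_i$ whose *occupancy*
$$\sum_i\nu_i(1+E\tau_i)$$
is at most $1/2$. Blocks of rate zero are discarded.

Form a hidden chain as follows. A rest state emits $0$. From it, block $i$ is entered with probability $\nu_i/\pi_0\le2\nu_i$, where $\pi_0=1-\sum_i\nu_iE\tau_i$. Otherwise the chain stays at rest. On entry an independent multiplier $\eta$ is drawn, and the block emits $\eta f_t$ until absorption, when the chain returns to rest. In the stationary chain, block $i$ starts at rate $\nu_i$.

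Let $\xi_n$ be the output at step $n$. Given the hidden chain, let the $S_n$ be independent with laws $F_{\xi_n}$. This is an $MSP$, and its number of phases is at most $d$ times one plus three times the total number of block states. The multipliers give
$$E\xi_0=0,\qquad E\xi_i\xi_j\xi_k=0,\qquad E\xi_0\xi_n=E\eta^2\sum_i\nu_ic_i(n)\quad(n\ge1).\tag{6}$$
In particular, each $S_n$ is a unit exponential. Since $F_\xi$ is affine in $\xi$, *every three service times are independent if $\sum_i\nu_ic_i\equiv0$.*

### 5.2 Ramps and their covariances

Let $1\ge\lambda_1\ge\dots\ge\lambda_N>0$, and let $\mathcal Q$ be a set of values taken by this sequence. A *ramp* for $\mathcal Q$ visits the states $1,\dots,N$ in order, leaving state $j$ with probability $\lambda_j$ at each step. In state $j$ it emits $\sum_{q\in\mathcal Q}qz_q(j)$, where
$$z_q(j)=\prod_{i<j}(1-q/\lambda_i).$$
These products are familiar from generalized Bernstein polynomials [13]. Each $z_q$ decreases from $z_q(1)=1$ to $z_q(N+1)=0$, with decrements $\nabla z_q(j)=qz_q(j)/\lambda_j$. If $R_t$ is the state at step $t\ge0$, then
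$$E[z_q(R_{t+1})\mid R_t]=(1-q)z_q(R_t).\tag{7}$$
Put
$$\Gamma_{pq}=\sum_j\nabla z_p(j)\nabla z_q(j)\ge0,\qquad u_q(n)=q(1-q)^n .$$

We *join* ramps for disjoint sets $\mathcal P$ and $\mathcal Q$ as follows. First run the $\mathcal P$-ramp through its states in reverse order, with the signs of its outputs reversed. Then run the $\mathcal Q$-ramp forward. Write $p\sim q$ if $p$ and $q$ belong to the same set.

**Lemma 5.1.** The joined block has covariance $\sum_{q\in\mathcal P\cup\mathcal Q}\alpha_qu_q(n)$, where
$$\alpha_q=\sum_{p\sim q}\frac{p(1+\Gamma_{pq})}{p+q}-\sum_{p\not\sim q}\frac p{p-q}.\tag{8}$$

**Proof:** For a single ramp, (7) gives the covariance $\sum_{p,q}p\,O_{pq}u_q(n)$, where $O_{pq}=\sum_jz_p(j)z_q(j)/\lambda_j$. Telescoping the product $z_pz_q$ gives
$$1=(p+q)O_{pq}-\Gamma_{pq}.$$
Reversing time and sign leaves a covariance unchanged. This accounts for the first sum.

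The two ramps are independent. By (7), a pair $p\in\mathcal P$, $q\in\mathcal Q$ contributes the cross term
$$-\sum_{i+j=n-1}p(1-p)^i\,q(1-q)^j=-\frac{p\,u_q(n)-q\,u_p(n)}{p-q}.$$
This accounts for the second sum. ∎

### 5.3 Cusps

Let $r\ge4$ be a power of $4$, to be chosen later. Define
$$\kappa=\min\Big\{r,\,1+\Big\lfloor\log_4\frac1{1-\rho}\Big\rfloor\Big\},\qquad K=\lfloor r/\kappa\rfloor,$$
$$k_0=(s+4)r+\Big\lceil\log_2\frac1{1-\rho}\Big\rceil,\qquad k_i=k_0+i(2\kappa+s)\quad(0\le i<K).$$

Consider a set $\{q_0,\dots,q_{\kappa-1}\}$ with $q_l=4^{-l}q_0$ and $q_0\le1/r$. For it we use the following sequence $\lambda$. Stage $l$, for $l=0,\dots,\kappa-1$, consists of $r$ copies of $rq_l$. The stages are followed by the tail
$$(r-1)q_{\kappa-1},\ (r-2)q_{\kappa-1},\ \dots,\ q_{\kappa-1}.$$
Every $q_l$ occurs in this sequence, because $r$ is a power of $4$. The ramp has fewer than $(\kappa+1)r$ states, outputs at most $4q_0/3$, and mean duration at most $(3+\log r)/q_{\kappa-1}$.

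*Cusp $i$* joins two such ramps. Its set $\mathcal Q$ has $q_0=2^{-k_i}$, and $\mathcal P=\mathcal Q/d$. These sets are disjoint because $s$ is odd. Different cusps use disjoint ranges of powers of two, with all exponents between $k_0$ and $k_0+(s+2)r$.

**Lemma 5.2.** Write the sum of the covariances of the $K$ cusps as $\sum_q\alpha_qu_q$. Then, for every $y$,
$$\Big|\sum_{q\le y}\alpha_q\Big|\le B:=s^2+12 .$$

**Proof:** We first show that, in each ramp,
$$\sum_q\nabla z_q(j)\le4/r\quad\text{for all }j.\tag{9}$$
In stage $l$, the values $q\le q_l$ contribute at most $4/(3r)$. For $q=4^iq_l$ with $i\ge1$, the preceding stage has reduced $z_q$ to at most $\exp(-4^{i-1})$. These values contribute at most
$$r^{-1}\sum_{i\ge1}4^i\exp(-4^{i-1})<2/r .$$
From the last state of the last stage onward, $\lambda_j-\lambda_{j+1}=q_{\kappa-1}\le q$. There,
$$\nabla z_q(j+1)=\nabla z_q(j)\,\frac{\lambda_j-q}{\lambda_{j+1}}\le\nabla z_q(j).$$
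This proves (9). The decrements sum to $\kappa$, so $\sum_{p,q}\Gamma_{pq}\le4\kappa/r$ for each ramp. Over all cusps, the terms involving $\Gamma$ in (8) add up to at most $8K\kappa/r\le8$.

Now fix one cusp. Let $\varphi(p,q)=p/(p+q)$ if $p\sim q$, and $\varphi(p,q)=-p/(p-q)$ otherwise. Put $\epsilon_q=1$ on $\mathcal Q$ and $\epsilon_q=-1$ on $\mathcal P$. Then
$$\varphi(p,q)+\varphi(q,p)=\epsilon_p\epsilon_q,\qquad|\varphi(p,q)-\epsilon_p\epsilon_q|\le2q/p\quad(p>q).$$
Let $U=\sum_{q\le y}\epsilon_q$. We have $|U|\le s$ and $\sum_{p>y}\epsilon_p=-U$.

The sum of $\varphi$ over $p,q\le y$ is $U^2/2$. Its sum over $p>y\ge q$ differs from $-U^2$ by at most $2\sum_{j\ge1}j2^{-j}=4$. The total is therefore at most $s^2/2+4$ in absolute value. It vanishes when $y$ is outside the range of the cusp, so at most one cusp contributes. ∎

Multiply the outputs of cusp $i$ by $x_i=2^{k_i-2}$. They then lie in $[-1/(3d),1/3]$. Give this block the rate $\nu_i=w/x_i^2$, where $w>0$ will be chosen later. The cusps contribute $w\sum_q\alpha_qu_q$ to the sum in (6). Their occupancy is at most
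$$Cw(3+\log r)\sum_i2^{2\kappa-k_i}\le Cw,$$
and they have at most $Cr^2$ states in all.

### 5.4 Cancellation of the correlations

**Lemma 5.3.** There is an integer $T\le C(r+\log\Lambda)$ with the following property. One can add blocks with at most $CrT$ states in all, and with occupancy at most $Cwe^{4T/r}$, so that the sum in (6) vanishes for every $n\ge1$.

**Proof:** Define exponents by $n_0=0$ and
$$n_{j+1}=\min\{\lfloor3n_j/2\rfloor+1,\,k_0\}\quad\text{while }n_j<k_0 .$$
Then continue in steps of one up to $n_T=k_0+(s+2)r$. We have $n_j\ge j$, $n_{j+1}\le3n_j/2+1$ and $T\le C(r+\log\Lambda)$.

Put $p_j=2^{-n_j}$ and $r_j=\min\{r,2^j\}$. Every value $q$ used by a cusp is one of the $p_j$. Write $\alpha_j$ for the coefficient of $u_{p_j}$ in Lemma 5.2.

For the set $\{p_j\}$, use the ramp with sequence $r_jp_j,(r_j-1)p_j,\dots,p_j$. Its function $z$ is linear, so $\Gamma=1/r_j$. Its mean duration is at most $(1+j)/p_j$.

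For $1\le j\le T$, let block $j$ join the ramps for $\{p_j\}$ and $\{p_{j-1}\}$. By (8), its covariance is
$$\tfrac12\Big(\chi_j+\frac1{r_{j-1}}\Big)u_{p_{j-1}}-\tfrac12\Big(\chi_j-\frac1{r_j}\Big)u_{p_j},\qquad\chi_j=\frac{p_{j-1}+p_j}{p_{j-1}-p_j}>1 .$$
Thus it transfers covariance from one time scale to the next shorter one, with a small increase. Since $p_0=1$, we have $u_{p_0}(n)=0$ for all $n\ge1$. Let block $T+1$ be the one-state ramp for $\{p_T\}$, whose covariance is $u_{p_T}$.

We seek weights $w_j\ge0$ for these covariances that cancel $\sum_j\alpha_ju_{p_j}$. Take $w_{T+1}=B$, and write $y_j=\frac12w_j(\chi_j-1/r_j)$. The required equations are
$$y_T=\alpha_T+B,\qquad y_j=\alpha_j+\theta_jy_{j+1}\quad(1\le j<T),$$
where
$$1\le\theta_j=\frac{\chi_{j+1}+1/r_j}{\chi_{j+1}-1/r_{j+1}}\le e^{4/r_j}.$$
With $\Pi_{l,j}=\theta_l\cdots\theta_{j-1}$ and $\Pi_{l,l}=1$, the solution is
$$y_l=\sum_{j=l}^T\Pi_{l,j}\alpha_j+B\,\Pi_{l,T}.$$
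The products increase with $j$. Summation by parts and Lemma 5.2 therefore bound the absolute value of the sum by $B\,\Pi_{l,T}$. Hence $0\le y_l\le2B\,\Pi_{l,T}$. As $\sum_{j=1}^T1/r_j\le1+T/r$, we obtain
$$0\le w_l\le Ce^{4T/r}.$$

Finally, divide the outputs of block $j$ by $2dp_{j-1}$, which puts them in $[-1/(2d),1/(2d)]$. Give the block the rate $w\,w_j(2dp_{j-1})^2$. The sum in (6) now vanishes. For $j\le T$ the occupancy of block $j$ is at most
$$Cw\,w_j(1+j)\,p_{j-1}^2/p_j\le Cw\,w_j(1+j)2^{-j/2}.$$
That of block $T+1$ is at most $Cw$. Summing proves the lemma. ∎

### 5.5 Waiting-time analysis

**Lemma 5.4.** Suppose that the $MSP$ is built from the $K$ cusps and any further blocks, with total occupancy at most $1/2$. If $w\le1/\beta$, then
$$EW\ge c\,w\,r\kappa/\delta$$
for every inter-arrival distribution with mean $1/\rho$.

**Proof:** Call the first step of the forward ramp of a cusp its *apex*. Put $t_i=\beta x_i\kappa/(24\delta)$. Since $\delta\le4^{1-\kappa}/\rho_0$ and $\beta\ge96/\rho_0$,
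$$t_i\ge2^{k_i}4^{\kappa-1},$$
which is the reciprocal of the smallest value in the set $\mathcal Q$ of cusp $i$.

For each integer $n$ with $\lceil t_i\rceil\le n<2\lceil t_i\rceil$, let $\mathcal E_{i,n}$ be the following event. Time $-n$ is the apex of a copy of cusp $i$ with multiplier $1$, and no cusp starts at times $-n+1,\dots,-1$. These events are disjoint.

Condition on such an apex and on the path of its forward ramp. As $n\le3t_i$, the probability that another cusp starts in the specified period is at most
$$3t_i\cdot\frac{4w}{x_0^2}=\frac{w\beta}{2}\cdot\frac{x_i\kappa}{\delta x_0^2}\le\frac12 .$$
Here we used the definition of $k_0$, which gives $x_i\kappa/(\delta x_0^2)\le4r4^{-r}\le1$.

The unscaled outputs $f_t$ of the forward ramp are nonnegative. By (7),
$$E\sum_{t<n}f_t=\sum_{q\in\mathcal Q}\big(1-(1-q)^n\big)\ge\kappa/2 .$$
On $\mathcal E_{i,n}$, bound $W$ below by the $n$th partial sum in (1). Given the hidden chain, this sum has mean $\beta\sum_{j=1}^n\xi_{-j}-n\delta$. Later blocks contribute zero on average, because their multipliers are centred and independent of $\mathcal E_{i,n}$ and of their paths. Since $n\delta\le\beta x_i\kappa/8$,
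$$E[W;\mathcal E_{i,n}]\ge\nu_i\Pr\{\eta=1\}\Big(\frac{\beta x_i\kappa}4-n\delta\Big)\ge c\,\nu_ix_i\kappa .$$
Summing over $n$ gives at least $c\,\nu_ix_i^2\kappa^2/\delta=cw\kappa^2/\delta$. Now sum over the $K\ge r/(2\kappa)$ cusps. ∎

**Theorem 5.5.** For each $\rho_0\in(0,1)$ there are $c,C>0$ such that the following holds for all $m\ge1$ and $\rho\in[\rho_0,1)$.

(a) Some $MSP$ with at most $m$ phases has unit exponential service times, satisfies $\sigma_*^2\le2$, and gives
$$(1-\rho)EW\ge c\,\Phi .$$

(b) Some $MSP$ with at most $m$ phases has unit exponential service times, every three of which are independent, and gives
$$(1-\rho)EW\ge c\big[1+\Phi\exp\{-C(\log\Lambda)^2/m\}\big].$$

In both parts, the same $MSP$ works for every inter-arrival distribution with mean $1/\rho$.

**Proof:** First consider independent exponential service times. By Jensen's inequality in (1), $EW$ is at least its $D/M/1$ value $z/(1-z)$, where $z=e^{-(1-z)/\rho}<1$. We have $z\ge e^{-1/\rho}$. Also $1-z\le2\delta$, because $-\log z\ge(1-z)+(1-z)^2/2$. Thus one phase already gives
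$$(1-\rho)EW\ge c.\tag{10}$$
Note also that $\kappa\ge c\min\{r,\Lambda\}$.

(a) Use the cusps alone. They require at most $C_1r^2$ phases, for a constant $C_1$. Let $r$ be the largest power of $4$ not exceeding $\sqrt{m/C_1}$. If no such $r\ge4$ exists, then $m$ is bounded and (10) suffices.

By (6), for every $N\ge1$,
$$\sum_{n=1}^N\operatorname{Cov}(S_0,S_n)=w\beta^2E\eta^2\sum_q\alpha_q\big[(1-q)-(1-q)^{N+1}\big].$$
Both terms in the bracket decrease with $q$ and lie in $[0,1]$. Summation by parts and Lemma 5.2 bound the absolute value of the right-hand side by $2w\beta^2B$. Hence $\sigma_*^2\le1+4w\beta^2B$.

Take for $w$ a sufficiently small constant. Lemma 5.4 applies, and $r\kappa\ge c\Phi$.

(b) Add the blocks of Lemma 5.3. The number of phases is at most $C_2r(r+\log\Lambda)$, for a constant $C_2\ge1$. Let $r$ be the largest power of $4$ not exceeding
$$\frac{m}{C_2(\sqrt m+\log\Lambda)} .$$
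Then $r\le\sqrt m$, and at most $m$ phases are used. If no such $r\ge4$ exists, then either $m$ is bounded or $\log\Lambda\ge cm$. In both cases $\Phi\exp\{-(\log\Lambda)^2/m\}$ is bounded, and (10) suffices.

Otherwise put $x=(\log\Lambda)/\sqrt m$. Then $r\ge c\sqrt m/(1+x)$, and so
$$T/r\le C(1+x^2),\qquad r\kappa\ge c\,\Phi/(1+x)^2 .$$
Take $w=ce^{-4T/r}$, with $c$ small enough that the total occupancy is at most $1/2$ and $w\le1/\beta$. By Lemma 5.3 and (6), every three service times are independent. Lemma 5.4 gives
$$(1-\rho)EW\ge c\,\Phi e^{-Cx^2}.$$
Use either this process or the one in (10), whichever has the larger lower bound. ∎

## 6 Performance measures with single vacations

The phase is frozen during vacations, so both models can be driven by the same sequences $(A_n)$ and $(S_n)$. The following comparison is in the spirit of Doshi's decomposition for independent service times [6].

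**Theorem 6.1.** For every $MSP$ and every $\rho<1$,
$$EW\le EW_V\le EW+1/\gamma .$$

**Proof:** Start both systems empty, with the server present. Let $W_n$ be the $n$th wait without vacations, and $W_n+D_n$ the corresponding wait with vacations. Put $I_n=(A_n-W_n-S_n)^+$. Apart from ties, which have probability zero,
$$D_{n+1}=\begin{cases}D_n-I_n,&I_n\le D_n,\\(D_n+V_n-I_n)^+,&I_n>D_n,\end{cases}$$
where $V_n$ is a fresh vacation.

Condition on all inter-arrival and service times. By induction and lack of memory, $D_n$ is exponential of rate $\gamma$ with some probability $p_n$, and is zero otherwise. Here $p_{n+1}=p_n$ if $I_n=0$, and
$$p_{n+1}=e^{-\gamma I_n}(1+\gamma I_np_n)\quad\text{if }I_n>0 .$$
The last map has slope at most $1/e$. It is applied infinitely often because $\rho<1$. Hence $(W_n,p_n)$ converges in law to a stationary pair $(W,p)$, and $EW_V=EW+Ep/\gamma$. ∎

All our lower bounds therefore hold for $EW_V$, and the upper bounds hold after adding $1/\gamma$ to the bound on $EW$. The mean sojourn time is $EW_V+b$. By Little's law, the mean number in the system is $(EW_V+b)/a$.

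## 7 Discussion

Take Poisson arrivals and no vacations. Let $\mathcal R(m,\rho)$ be the supremum of $EW$ over all $MSP$s with at most $m$ phases and uncorrelated unit exponential service times, divided by the $M/M/1$ value $\rho/(1-\rho)$. Theorems 4.3 and 5.5 show that, for $\rho\ge\rho_0$,
$$c\big[1+\Phi e^{-C(\log\Lambda)^2/m}\big]\le\mathcal R(m,\rho)\le C\big[1+\Phi e^{-c(\log\Lambda)^2/m}\big],$$
with constants depending only on $\rho_0$. The same bounds hold if every three service times are required to be independent.

**Table 1:** Order of the worst-case ratio, for $m\ge2$.

| Traffic intensity | Order of $\mathcal R(m,\rho)$ |
|---|---|
| $\rho$ fixed | $\sqrt m$ |
| $e^{-\sqrt m}\le1-\rho\le1/2$ | $\sqrt m\,\log\frac1{1-\rho}$ |
| $\exp(-e^{\sqrt m})\le1-\rho\le e^{-\sqrt m}$ | $m$ |
| $\log\log\frac1{1-\rho}\ge C\sqrt{m\log m}$ | $1$ |

The threshold in the last row has the right order. For a small enough constant $c$, the ratio is at least $c\,m^{1/4}$ whenever $\log\Lambda\le c\sqrt{m\log m}$.

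Every process in this class has the same heavy-traffic approximation as the $M/M/1$ queue. That approximation is therefore uniformly accurate within a constant factor only in doubly exponentially heavy traffic. Likewise, a fitting method based on the joint laws of at most three service times cannot distinguish the process in Theorem 5.5(b) from Poisson service.

**Remark 7.1.** The number three cannot be increased, as a standard fourth-moment argument shows (compare [17]). If every four service times are independent unit exponentials, then $EY_n^4\le9n^2$, where $Y_n=X_{-1}+\dots+X_{-n}$. Dyadic chaining gives $\|\max_{n\le N}|Y_n|\|_4\le C\sqrt N$. Splitting the range of $n$ dyadically, starting at $2x/\delta$, yields
$$\Pr\Big\{\sup_n(Y_n-n\delta/2)>x\Big\}\le\frac{C}{(\delta x)^2}.$$
Integrate this bound and apply Kingman's argument to the arrivals. The result is $EW\le(\sigma_A^2+C)/\delta$, whatever the number of phases.

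## 8 Conclusions and future scope

For loads bounded away from zero, we have found the order of the worst mean wait in a $GI/MSP/1/\infty$ queue with a bounded index of dispersion, as a function of the number of phases and the load. For uncorrelated exponential service times we have done the same, up to the constant in an exponent that matters only in doubly exponentially heavy traffic. The upper bounds use only the Markov renewal structure, so they also cover semi-Markov service with $m$ states and finite variance.

We have made no attempt to optimize constants, and those in Section 5 are far from practical. The results describe orders of growth rather than numerical errors for small $m$. Open questions include the sharp constants, the worst case for a prescribed nonzero autocorrelation function, and the corresponding problem with several servers.
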